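# AN IMPLICITNESS BARRIER FOR ADJOINT GRADIENTS ON THE FORWARD MESH

Claude

*Autonomous unpublished manuscript*

Let an objective function depend on the solution of an initial value problem. Its gradient can be evaluated by storing this solution as a piecewise polynomial of degree $m$ and integrating the continuous adjoint system backward on the same mesh. We determine the Runge–Kutta formulas (with nodes in $[0,1]$) for which an accurate stored solution guarantees an accurate gradient at almost every parameter value. For $m\ge2$, no explicit formula has this property. Each one fails on a polynomial least squares problem that standard adaptive solvers integrate exactly, giving the wrong sign at every nonstationary point for every tolerance. At least $m-1$ coupled implicit stages are necessary, and this number is attained. For the admissible formulas, if the data have $r\ge2$ bounded derivatives and the steps obey a fixed stability bound, an error $\tau$ in the stored solution and its time derivative leads to a gradient error $O(\tau^{1-1/r})$ in the mean over the parameters. No deterministic procedure with boundedly many evaluations per step has a better worst-case exponent.

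## 1. INTRODUCTION

We are concerned with the gradient of the function

$$F(x)=f_T(y(x,1)), \tag{1a}$$

where

$$\dot y(x,t)=f_S(x,y(x,t),t),\qquad y(x,0)=f_I(x). \tag{1b}$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^{n_S}$ and $0\le t\le1$. An integral term in $F$ is treated as one more component of $y$. With gradients and adjoint vectors written as rows, the gradient is

$$g(x)=p(0)f_I'(x)+\int_0^1p\,\frac{\partial f_S}{\partial x}\,\mathrm dt,\qquad -\dot p=p\,\frac{\partial f_S}{\partial y},\qquad p(1)=f_T'(y(x,1)). \tag{2}$$

Lukšan and Vlček [10] compare several ways of evaluating $g$. In their strategy B2, the stepsize control sees only (1b). The solution is stored, and (2) is integrated on the resulting mesh. This worked in their experiments with the formula DOPRI5, but not always with DOPRI8. They attribute the difficulty to the long steps of higher order formulas.

We ask how far B2 can be improved by the choice of the backward formula. Classical convergence theory [6], [7], [12] does not answer this question, because it lets all steps tend to zero. An adaptive solver keeps long steps wherever the solution is simple, however complicated the adjoint may be. The closest example we know [13] shows a failure of automatic differentiation at one exceptional parameter value. The failure found below occurs at all nonstationary parameter values, and we identify exactly the formulas that suffer from it.

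Section 2 describes the procedure and introduces an algebraic condition $(R_m)$ on the backward formula. Section 3 gives a counterexample for every formula violating $(R_m)$, and determines how many implicit stages the condition requires. Section 4 shows that $(R_m)$ suffices for convergence almost everywhere, and gives matching upper and lower bounds for the mean error. Section 5 contains concrete examples and a discussion of related work.

## 2. COMPUTATION OF THE GRADIENT ON A STORED MESH

Let $X=[0,1]^n$ and let $r\ge2$ be an integer. We use Euclidean norms and the corresponding operator norms, and we assume the following.

**(A1)** For each $x\in X$, the solution of (1b) exists on $[0,1]$ and $\|y(x,t)\|\le\overline K$.

**(A2)** The functions $f_S,f_I,f_T$ and their derivatives with respect to $(x,y)$ up to order $r$ are continuous. The derivatives of orders $1,\dots,r$ are bounded by $\overline L$ for $x\in X$, $\|y\|\le\overline K+1$ and $t\in[0,1]$.

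The smoothness assumed in [10] corresponds to $r=2$.

Fix $m\ge1$ and let $0<\tau\le1$. A *record of accuracy $\tau$* at $x$ consists of a finite mesh on $[0,1]$ and a continuous function $\tilde y$ with $\tilde y(0)=f_I(x)$. On each closed mesh interval $\Delta$, this function must be a polynomial of degree at most $m$ satisfying

$$\max_{t\in\Delta}\|\dot{\tilde y}(t)-\dot y(x,t)\|<\tau. \tag{3}$$

Consequently $\|\tilde y-y\|<\tau$. By Gronwall's inequality, a small bound on the defect $\dot{\tilde y}-f_S(x,\tilde y,t)$, which is the aim of defect control [4], implies (3) with a proportional $\tau$. We write $h_\Delta$ for the length of $\Delta$.

The backward formula has $s$ stages, a matrix $A=(a_{ij})$, weights $b_i$ and nodes $c_i\in[0,1]$. The weights may be zero or negative, and the nodes may coincide.

**Algorithm 2.1.**

*Data:* A point $x$ and a record at $x$.

*Step 1:* Set $\tilde p(1)=f_T'(\tilde y(1))$.

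*Step 2:* Traverse the mesh intervals $\Delta=[t_-,t_+]$ from right to left. On each, put $h=h_\Delta$ and $\theta_i=t_+-c_ih$. Let $J_i$ and $H_i$ be the values of $\partial f_S/\partial y$ and $\partial f_S/\partial x$ at $(x,\tilde y(\theta_i),\theta_i)$. Compute

$$P_i=\tilde p(t_+)+h\sum_ja_{ij}P_jJ_j,\qquad \tilde p(t_-)=\tilde p(t_+)+h\sum_ib_iP_iJ_i. \tag{4}$$

*Step 3:* Return

$$\tilde g=\tilde p(0)f_I'(x)+\sum_\Delta h_\Delta\sum_ib_iP_iH_i. \tag{5}$$

Let $\bar h$ be the largest number in $(0,1]$ with $\bar h\,\overline L\max_i\sum_j|a_{ij}|\le1/2$. It does not depend on $\tau$, and the linear system for the $P_i$ is nonsingular when $h\le\bar h$. Define

$$E_\tau(x)=\sup\|\tilde g-g(x)\|,$$

where the supremum is over all records of accuracy $\tau$ at $x$ with steps at most $\bar h$. After a shift by a constant, a record at $x$ is also a record at nearby points. Hence $E_\tau$ is lower semicontinuous, and thus measurable.

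We call the formula *reliable for degree $m$* if, for every problem satisfying (A1) and (A2) with $r=2$,

$$\lim_{\tau\to0}E_\tau(x)=0\quad\text{for almost all }x\in X.$$

To state the algebraic condition, let $T=\operatorname{diag}(c_1,\dots,c_s)$ and $e=(1,\dots,1)^{\mathrm T}$. Let $V$ be the smallest subspace of $\mathbb R^s$ that contains $e$ and is invariant under $A$ and $T$. It is spanned by the *words*

$$w=T^{l_0}AT^{l_1}\cdots AT^{l_\mu}e,\qquad \mu,l_0,\dots,l_\mu\ge0. \tag{6}$$

The length of this word is $|w|=\mu+l_0+\dots+l_\mu$. Put

$$\beta_k=k\,b^{\mathrm T}T^{k-1}e-1,\qquad d_k^{\mathrm T}=k\,b^{\mathrm T}T^{k-1}A-b^{\mathrm T}(I-T^k).$$

**Condition $(R_m)$.** For $k=1,\dots,m$, we have $\beta_k=0$ and $d_k\perp V$.

If the nodes are distinct, then $V=\mathbb R^s$, and $(R_m)$ consists of Butcher's simplifying assumptions $B(m)$ and $D(m)$.

**Lemma 2.1.** Consider a step (4) with a nonsingular stage system, and put $S_i=P_iJ_i$.

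(a) For each coordinate $j$, the vector $S^j=(S_1^j,\dots,S_s^j)^{\mathrm T}$ belongs to $V$.

(b) Let $U$ be a polynomial with values in $\mathbb R^{n_S}$, and write $U(t_+-ch)=\sum_{k=0}^mU_kc^k$. Then

$$\begin{aligned}&\tilde p(t_-)U(t_-)-\tilde p(t_+)U(t_+)+h\sum_ib_iP_i\big(\dot U(\theta_i)-J_iU(\theta_i)\big)\\&\qquad=-\sum_{k=1}^m\Big(\beta_k\tilde p(t_+)+h\sum_i(d_k)_iS_i\Big)U_k.\end{aligned} \tag{7}$$

In particular, the left side vanishes under $(R_m)$.

**Proof.** Let $\mathcal V$ be the space of tuples $(P_1,\dots,P_s)$ whose coordinate vectors lie in $V$. The matrix $J_i$ depends on $i$ only through $c_i$, so it is the value at $c_i$ of one matrix polynomial. Therefore the map $(P_i)\mapsto(P_iJ_i)$ preserves $\mathcal V$. The operator of the stage system then preserves $\mathcal V$, and so does its inverse, since the dimension is finite. The constant tuple $\tilde p(t_+)$ belongs to $\mathcal V$. This proves (a).

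By linearity, it suffices to verify (b) for $U(t_+-ch)=U_kc^k$. For $k=0$ it follows from the second equation in (4). For $k\ge1$ the left side equals

$$\Big(\tilde p(t_-)-k\sum_ib_ic_i^{k-1}P_i-h\sum_ib_ic_i^kS_i\Big)U_k.$$

Substituting both equations (4) gives (7). □

## 3. DIVERGENCE PROPERTIES

We first turn any violation of $(R_m)$ into a gradient error that the forward integration cannot detect.

**Theorem 3.1.** Suppose that $(R_m)$ fails, and let $k\le m$ be the least index at which it fails. There is an integer $\nu\ge1$ such that, for every real $\kappa$, some problem (1) with $n=1$ and polynomial data has the following properties at all $x\in\mathbb R$.

(a) The function $f_T$ is half the square of one component of $y$, and $F(x)=x^2/2$. The solution is a polynomial of degree at most $k$ in $t$.

(b) Every forward Runge–Kutta formula of order at least $k$ gives the exact solution at the points of every mesh.

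(c) On every mesh, Algorithm 2.1 with $\tilde y=y(x,\cdot)$ returns

$$\tilde g=x\Big(1-\kappa\sum_\Delta h_\Delta^\nu\Big). \tag{8}$$

Thus the formula is not reliable for degree $m$.

**Proof.** Let $\phi(t)=\gamma(1-t)^k$, where $\gamma$ will be chosen later.

If $\beta_k\ne0$, take

$$\dot y=x\dot\phi,\qquad y(0)=x(1+\gamma),\qquad f_T(y)=y^2/2.$$

Then $y=x(1+\phi)$, and (a), (b) are clear. All $J_i$ vanish and $\tilde p=x$. Summing (7) over the mesh with $U=1+\phi$ gives

$$\tilde g-g=-\gamma\beta_kx\sum_\Delta h_\Delta^k.$$

This is (8) with $\nu=k$ and $\gamma=\kappa/\beta_k$.

Now let $\beta_k=0$. Choose a word (6) of least length with $d_k^{\mathrm T}w\ne0$. For $y=(\eta,z_0,\dots,z_{\mu+1})$, consider the system

$$\begin{aligned}\dot\eta&=\dot\phi(t),\qquad \dot z_0=x\dot\phi(t),\\ \dot z_1&=(1-t)^{l_0}(z_0-x\eta),\\ \dot z_{j+1}&=(1-t)^{l_j}z_j\qquad(1\le j\le\mu).\end{aligned} \tag{9}$$

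The initial values are $\eta(0)=\gamma$, $z_0(0)=\gamma x$, $z_j(0)=0$ for $1\le j\le\mu$, and $z_{\mu+1}(0)=x$. Let $f_T=z_{\mu+1}^2/2$. The solution is

$$y=(\phi,\,x\phi,\,0,\dots,0,\,x),$$

which proves (a).

For any forward Runge–Kutta formula, the equality $z_0=x\eta$ holds at all stages and mesh points. Therefore all stage derivatives of $z_1$ vanish, and successively so do those of $z_2,\dots,z_{\mu+1}$. The components $\eta$ and $z_0$ are obtained by quadrature of polynomials of degree $k-1$. This proves (b).

The Jacobian of (9) is strictly triangular, so the stage system in (4) is nonsingular for every $h$. Apply Lemma 2.1 to

$$U=\partial y/\partial x=(0,\,\phi,\,0,\dots,0,\,1).$$

We have $\dot U(\theta_i)-J_iU(\theta_i)=H_i$, $U(0)=f_I'(x)$ and $\tilde p(1)U(1)=g$. Hence the left sides of (7) add up to $\tilde g-g$. On the right, the terms with index below $k$ vanish by the choice of $k$ and Lemma 2.1(a). The only nonzero component of $U_k$ is its $z_0$ component, which equals $\gamma h^k$. Using the superscript $j$ for the component $z_j$, we obtain

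$$\tilde g-g=-\gamma\sum_\Delta h_\Delta^{k+1}\,d_k^{\mathrm T}S^0. \tag{10}$$

The variable $z_{\mu+1}$ does not occur on the right of (9), so $P^{\mu+1}=xe$ on every step. For $j=\mu,\dots,0$,

$$S^j=\big((1-t_+)I+hT\big)^{l_j}P^{j+1},\qquad P^j=\tilde p^{\,j}(t_+)e+hAS^j.$$

It follows that $S^0$ equals $xh^{|w|}w$ plus a linear combination of shorter words. These are orthogonal to $d_k$. Thus (10) becomes (8), with

$$\nu=k+1+|w|,\qquad \gamma=\kappa/(d_k^{\mathrm T}w).$$

Finally, the exact solution on one fixed mesh with steps at most $\bar h$ is a record of every accuracy. For $\kappa\ne0$, therefore, $E_\tau(x)$ does not tend to zero at any $x\in(0,1]$. □

Next we determine the cost of satisfying $(R_m)$. If $A$ is block lower triangular, each diagonal block describes a group of stages that are solved for together.

**Theorem 3.2.** Let $m\ge2$ and let the formula satisfy $(R_m)$. Then:

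(a) it has at least $m$ distinct nodes;

(b) in every block lower triangular partition of $A$, some diagonal block has order at least $m-1$;

(c) it is not explicit.

The Lobatto IIIB formula with $m$ stages satisfies $(R_m)$ and attains both bounds.

**Proof.** Put $N=I-T$. By linearity, $(R_m)$ says that

$$b^{\mathrm T}\varphi'(T)e=\varphi(1)-\varphi(0),\qquad b^{\mathrm T}\varphi'(T)Av=b^{\mathrm T}\big(\varphi(1)I-\varphi(T)\big)v$$

for all $v\in V$ and all polynomials $\varphi$ of degree at most $m$. Taking $\varphi(c)=-\psi(1-c)$, we get

$$b^{\mathrm T}\psi'(N)e=\psi(1),\qquad b^{\mathrm T}\psi'(N)Av=b^{\mathrm T}\psi(N)v \tag{11}$$

whenever $\deg\psi\le m$ and $\psi(0)=0$. Since $N$ is diagonal, each of its invariant subspaces is spanned by eigenvectors.

(a) Let $\Gamma$ be the set of eigenvalues of $N$ that have an eigenvector $v\in V$ with $b^{\mathrm T}v\ne0$. Suppose that $|\Gamma|<m$, and take

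$$\psi'(\xi)=\prod_{\xi_0\in\Gamma}(\xi-\xi_0).$$

Then $b^{\mathrm T}\psi'(N)$ vanishes on $V$. By (11), $\psi$ vanishes on $\Gamma\cup\{0,1\}$. But $\psi'$ has no zero between two consecutive points of this set, contrary to Rolle's theorem.

(b) Let $V_j$ consist of the vectors in $V$ that vanish in the first $j-1$ blocks. These subspaces are invariant under $A$ and $N$, and they decrease from $V$ to $\{0\}$. By (11), $b^{\mathrm T}Ne=1/2$. Hence there is a last index $j$ such that $b^{\mathrm T}N$ does not vanish on $V_j$.

Now let $\Gamma$ be the set of eigenvalues that have an eigenvector $v\in V_j$ with $b^{\mathrm T}Nv\ne0$. It is a nonempty subset of $(0,1]$. Such an eigenvector is not in $V_{j+1}$, so its eigenvalue is $1-c_i$ for some stage $i$ in block $j$. Thus $|\Gamma|$ is at most the order of that block.

If this order is at most $m-2$, we may use (11) with

$$\psi'(\xi)=\xi\prod_{\xi_0\in\Gamma}(\xi-\xi_0).$$

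The functional $b^{\mathrm T}\psi'(N)$ vanishes on $V_j$, so (11) gives $\psi(\min\Gamma)=0=\psi(0)$. This again contradicts Rolle's theorem.

(c) For an explicit formula, use blocks of order one, with $j$ and $\Gamma$ as in (b). Then $AV_j\subset V_{j+1}$. Choose an eigenvector $v\in V_j$ with $b^{\mathrm T}Nv\ne0$ and eigenvalue $\xi_0\in\Gamma$. With $\psi(\xi)=\xi^2$, equation (11) gives the contradiction

$$0=2b^{\mathrm T}NAv=\xi_0\,b^{\mathrm T}Nv.$$

The Lobatto IIIB formula with $m$ stages satisfies $B(2m-2)$ and $D(m)$, and the last column of its matrix is zero [8, Section IV.5]. It therefore satisfies $(R_m)$ and has diagonal blocks of orders $m-1$ and $1$. □

For explicit formulas, the failure occurs with the usual stepsize control.

**Corollary 3.1.** Let the backward formula be explicit. Suppose that the forward solver

- estimates the error by comparing Runge–Kutta formulas of orders at least two;
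- multiplies the step by a fixed $\omega>1$ when the estimate is zero, subject to a fixed maximum $h_{\max}$ and to the end of the interval;
- stores an interpolant of the mesh values and slopes that reproduces quadratic polynomials.

Then there is a polynomial problem with $F(x)=x^2/2$ on which $F$ is computed exactly, whereas

$$\tilde g/g(x)\le-1$$

for every $x\ne0$, every tolerance and every initial step.

**Proof.** By Theorem 3.2(c), Theorem 3.1 applies with $k\le2$. All error estimates vanish and the stored solution is exact. Let $h_*$ be the longest step. Either $h_*=h_{\max}$, or all steps except the last form a geometric progression with ratio $\omega$. In the second case, $1\le h_*\omega/(\omega-1)+h_*$. Hence

$$h_*\ge h_0:=\min\Big\{h_{\max},\frac{\omega-1}{2\omega-1}\Big\}.$$

Take $\kappa=2h_0^{-\nu}$ in (8). □

Suppose that these gradients are supplied to the trust region method of [10, Algorithm 3.1], with any model matrix. In one dimension, every minimizer $d$ of the model over the trust region satisfies $\tilde gd<0$, and so it increases $F$. The method never leaves a starting point $x\ne0$, although the objective is a strictly convex quadratic with zero residual.

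## 4. CONVERGENCE PROPERTIES

We now show that $(R_m)$ is sufficient. The proof does not require $\tilde p$ to approximate $p$. It rests on the fact that a mesh which resolves $y$ also resolves $\partial y/\partial x$ at most parameter values. Since the mesh may depend arbitrarily on $x$, we need an estimate that holds simultaneously for a family of seminorms.

**Lemma 4.1.** Let $\varphi$ be an $r$ times continuously differentiable map from $[0,1]$ to a Banach space, with $\|\varphi'\|,\|\varphi^{(r)}\|\le\overline M$. Let $\{|\cdot|_\alpha\}$ be a totally ordered family of seminorms, each bounded by the norm. For $0<\tau\le1$ put

$$\Lambda(x)=\sup\{|\varphi'(x)|_\alpha:\ |\varphi(x)|_\alpha<\tau\},$$

with $\sup\emptyset=0$. If $1\le q<r/(r-1)$, then

$$\|\Lambda\|_{L^q(0,1)}\le C(r,q,\overline M)\,\tau^{1-1/r}.$$

**Proof.** By scaling we may assume $\overline M=1$, so that $\Lambda\le1$. Put $r'=r/(r-1)$. Choose an integer $M>2r$ so large that $\zeta=1-\log(2r)/\log M$ satisfies $\zeta r'>q$.

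We begin with an interpolation inequality. Let an interval of length $\rho$ contain points $x_1,\dots,x_r$ at mutual distances at least $\rho/M$. Suppose that $|\varphi(x_i)|_\alpha<\tau$ for all $i$, with one and the same $\alpha$. The Taylor polynomial of $\varphi$ of degree $r-1$ at $x_1$ has seminorm at most $\tau+\rho^r$ at each $x_i$. The derivatives of the Lagrange basis polynomials are bounded on the interval by $(r-1)M^{r-1}/\rho$. Therefore

$$|\varphi'(x_1)|_\alpha\le C_M(\tau/\rho+\rho^{r-1}),\qquad C_M=r^2M^{r-1}. \tag{12}$$

For $0<\lambda\le1$, consider the relatively open set $\Omega=\{\Lambda>\lambda\}$, and put

$$\rho_0=\Big(\frac{\lambda}{2C_M}\Big)^{1/(r-1)},\qquad \rho_1=\frac{2C_M\tau}{\lambda}.$$

We claim that, if an interval has length $\rho\in[\rho_1,\rho_0]$, then $\Omega$ meets at most $2r-2$ of its $M$ equal parts.

Otherwise, by keeping every second part that meets $\Omega$, we find $r$ points $x_i\in\Omega$ at mutual distances at least $\rho/M$. Each has a seminorm with

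$$|\varphi(x_i)|_{\alpha_i}<\tau,\qquad |\varphi'(x_i)|_{\alpha_i}>\lambda.$$

Number the points so that $|\cdot|_{\alpha_1}$ is the smallest of these seminorms. Then (12) applies with $\alpha=\alpha_1$ and gives $|\varphi'(x_1)|_{\alpha_1}\le\lambda$. This contradiction proves the claim.

Now subdivide $[0,1]$ repeatedly into $M$ equal parts. Since $\rho_0\le1$, the number $j$ of levels with lengths in $[\rho_1,\rho_0]$ is at least $\log_M(\rho_0/\rho_1)-1$. With $\lambda_0=\tau^{1/r'}$, the claim yields

$$\operatorname{meas}\Omega\le(2r/M)^j=M^{-\zeta j}\le(M\rho_1/\rho_0)^\zeta=C(\lambda_0/\lambda)^{\zeta r'}.$$

Since $\zeta r'>q$, we conclude that

$$\int_0^1\Lambda^q\,\mathrm dx\le\lambda_0^q+Cq\int_{\lambda_0}^1\lambda^{q-1}(\lambda_0/\lambda)^{\zeta r'}\,\mathrm d\lambda\le C'\lambda_0^q.\qquad\square$$

**Theorem 4.1.** Assume (A1), (A2) and $(R_m)$. For $1\le q<r/(r-1)$ and $0<\tau\le1$,

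$$\|E_\tau\|_{L^q(X)}\le C\tau^{1-1/r}, \tag{13}$$

where $C$ depends only on the formula and on $m,r,q,n,n_S,\overline L$. Moreover, for almost every $x$,

$$E_\tau(x)=O\big(\tau^{1-1/r}\log(1/\tau)\big)\qquad(\tau\to0).$$

Consequently, a formula is reliable for degree $m$ if and only if it satisfies $(R_m)$.

**Proof.** For (13), we may treat each component of the gradient separately, fix the other parameters and use Fubini's theorem. So let $n=1$, and put $u=\partial y/\partial x$. By the variational equations and Gronwall's inequality, $u$ is bounded and the map $x\mapsto\dot y(x,\cdot)$ has $r$ continuous derivatives in $C([0,1];\mathbb R^{n_S})$. All their bounds depend only on the listed quantities.

For an interval $\Delta$, let $|v|_\Delta$ be the distance, in the maximum norm on $\Delta$, from $v$ to the polynomials of degree at most $m-1$. These seminorms increase with $\Delta$.

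*First*, we prove that every record with steps at most $\bar h$ satisfies

$$|\tilde g-g|\le C(\tau+\delta),\qquad \delta=\sum_\Delta h_\Delta|\dot u|_\Delta. \tag{14}$$

The choice of $\bar h$ gives

$$\max_i\|P_i\|\le2\|\tilde p(t_+)\|,\qquad \|\tilde p(t_-)\|\le(1+Ch)\|\tilde p(t_+)\|.$$

Hence all $P_i$ are bounded independently of the mesh. Let $U$ be the continuous piecewise polynomial of degree at most $m$ such that $U(0)=f_I'(x)$ and $\dot U$ is a best approximation of $\dot u$ on each mesh interval. Then $\|U-u\|\le\delta$. Summing (7) and using (5), we find

$$\tilde g=\tilde p(1)U(1)-\sum_\Delta h_\Delta\sum_ib_iP_i\big(\dot U(\theta_i)-J_iU(\theta_i)-H_i\big).$$

Along the exact solution, $\dot u=(\partial f_S/\partial y)u+\partial f_S/\partial x$. The matrices $J_i,H_i$ differ from these coefficients by at most $\overline L\tau$. Each bracket therefore has norm at most $|\dot u|_\Delta+C(\delta+\tau)$. Also, $\tilde p(1)U(1)$ differs from $g=f_T'(y(x,1))u(x,1)$ by at most $C(\delta+\tau)$. This proves (14).

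*Second*, we bound $\delta$ by a quantity that does not depend on the mesh. For each $t\in[0,1]$, consider the two nested families of intervals

$$[t-a/2,\,t+a]\cap[0,1],\qquad [t-a,\,t+a/2]\cap[0,1]\qquad(a>0).$$

Let $\Lambda^+(x,t)$ and $\Lambda^-(x,t)$ be the functions of Lemma 4.1 for these two families of seminorms, with $\varphi(x)=\dot y(x,\cdot)$. They are lower semicontinuous in $(x,t)$, because $|v|_\Delta$ depends continuously on $v$ and on the endpoints of a nondegenerate interval.

Let $t$ lie in the middle third of a mesh interval $\Delta=[t_-,t_+]$. Choose $\Delta^+$ from the first family with $a=t_+-t$, and $\Delta^-$ from the second with $a=t-t_-$. Their union is $\Delta$, and their intersection has length $h_\Delta/2$. By (3), $|\dot y|_{\Delta^\pm}<\tau$, and thus

$$|\dot u|_{\Delta^\pm}\le\Lambda^\pm(x,t).$$

The best approximations of $\dot u$ on $\Delta^+$ and $\Delta^-$ differ by at most $\Lambda^++\Lambda^-$ on the intersection. Since their degrees are below $m$, they differ by at most $C(m)(\Lambda^++\Lambda^-)$ on all of $\Delta$. Hence

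$$|\dot u|_\Delta\le C\big(\Lambda^+(x,t)+\Lambda^-(x,t)\big).$$

Integrating over the middle thirds and using (14), we obtain

$$E_\tau(x)\le C\tau+C\int_0^1\big(\Lambda^+(x,t)+\Lambda^-(x,t)\big)\,\mathrm dt.$$

Minkowski's inequality and Lemma 4.1 now give (13).

*Finally*, let $n$ be arbitrary and choose $q>1$ in (13). The set where $E_{2^{-j}}>j\,2^{-j(1-1/r)}$ has measure $O(j^{-q})$. The pointwise estimate follows from the Borel–Cantelli lemma and the monotonicity of $E_\tau$ in $\tau$. The necessity of $(R_m)$ is Theorem 3.1. □

The exponent in (13) cannot be improved by leaving the class of Runge–Kutta formulas. By a *procedure of cost $s$* we mean a deterministic measurable rule that receives $x$, $\tau$, $f_I$, $f_T$ and a record with $n_A$ steps. It may evaluate $f_S$, with any of its derivatives, at up to $sn_A$ adaptively chosen points before returning $\tilde g$.

**Theorem 4.2.** Fix $r\ge2$, $s\ge1$ and $n_A\ge1$. There is a constant $c>0$ with the following property. Let $0<\tau\le1$, and give any procedure of cost $s$ the function $\tilde y=0$ on the uniform mesh with $n_A$ steps. Then each of the following holds for some infinitely differentiable problem with $n=n_S=1$ that satisfies (A1) and (A2) with $\overline K=\overline L=1$.

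(a) The given record has accuracy $\tau$ at every $x\in X$, and $|\tilde g-g|\ge c\tau^{1-1/r}$ on a set of measure at least $1/6$.

(b) The given record has accuracy $\tau$ at every $x\in[0,\tau)$, and $|\tilde g-g|\ge c$ on a subset of measure at least $\tau/4$.

**Proof.** Divide the time interval into $2sn_A$ equal open cells. Let $\chi_j$ be translates of one smooth function, supported in these cells, with $0\le\chi_j\le1$ and integral $c_0>0$. Consider the problems

$$f_S=\pm\chi_j(t)\psi(x),\qquad f_I=0,\qquad f_T(y)=y,$$

where $\psi$ and its first $r$ derivatives are bounded by one on $X$. The zero record has accuracy $\tau$ wherever $|\psi(x)|<\tau$, and $g=\pm c_0\psi'(x)$.

Let $X_0\subset X$ be measurable. For each $x\in X_0$, run the procedure with $f_S=0$. Its evaluations miss at least half of the cells. Therefore some cell $j$ is missed for a set of $x$ of measure at least $\frac12\operatorname{meas}X_0$. At these points the procedure receives only zero values for both problems $\pm\chi_j\psi$, so it returns the same answer for both. For one of the signs, its error is at least $c_0|\psi'(x)|$ on a subset of $X_0$ of measure at least $\frac14\operatorname{meas}X_0$.

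For (a), put $\ell=\lceil\tau^{-1/r}\rceil$ and take

$$\psi(x)=(\pi\ell)^{-r}\sin(\pi\ell x),\qquad X_0=\{x\in X:|\cos(\pi\ell x)|\ge1/2\}.$$

Then $|\psi|<\tau$ everywhere, $X_0$ has measure $2/3$, and $|\psi'|\ge\frac12(2\pi)^{1-r}\tau^{1-1/r}$ on $X_0$. For (b), take $\psi(x)=x$ and $X_0=[0,\tau)$. □

With $n_A\ge1/\bar h$, part (a) shows that (13) is sharp up to its constant. Part (b) shows that (13) fails for $q>r/(r-1)$. The endpoint $q=r/(r-1)$ is not decided here. For $r=2$, the best mean gradient error that the accuracy of the record can guarantee is of order $\sqrt\tau$, although function values have error $O(\tau)$.

## 5. PRACTICAL CONSIDERATIONS

Table 1 gives the data of the example (9) for three familiar formulas [7]. For DOPRI5 we list the six stages that determine the solution. All three formulas have $\beta_1=\beta_2=0$ and $d_1=0$, and the order conditions make shorter words orthogonal to $d_2$.

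**Table 1.** Data of the counterexamples.

| formula | $d_2^{\mathrm T}$ | $w$ | $d_2^{\mathrm T}w$ | $\nu$ |
|---|---|---|---|---|
| Heun, order 2 | $(\frac12,0)$ | $e$ | $\frac12$ | 3 |
| classical, order 4 | $(0,-\frac1{12},\frac1{12},0)$ | $ATe$ | $\frac1{48}$ | 5 |
| DOPRI5 | $(\frac1{1152},0,-\frac1{477},\frac1{192},-\frac{27}{6784},0)$ | $T^3e$ | $-\frac1{5400}$ | 6 |

Thus three equations suffice for DOPRI5:

$$\dot\eta=-2\gamma(1-t),\qquad \dot z_0=-2\gamma x(1-t),\qquad \dot z_1=(1-t)^3(z_0-x\eta).$$

With the initial vector $(\gamma,\gamma x,x)$ and $F=z_1(1)^2/2$, the computed gradient is

$$\tilde g=x\Big(1+\frac{\gamma}{5400}\sum_\Delta h_\Delta^6\Big).$$

Under the control of Corollary 3.1, convergence fails for every $\gamma\ne0$ and $x\ne0$. Reversal of the sign requires a large negative $\gamma$.

Raising the order does not repair an explicit backward formula. Neither does dividing each stored step into a fixed number of equal substeps, since the composition is again an explicit Runge–Kutta formula. One can instead control the error of (2) separately, as strategy B1 of [10] does. Alternatively, one can keep the stored mesh and use the Gauss or Lobatto IIIB formula with $m$ stages, both of which satisfy $B(m)$ and $D(m)$ [8]. This costs one linear system per step, and the forward formula may remain explicit.

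Three limitations should be kept in mind.

- Our results describe what the accuracy of the forward solution alone guarantees. When all steps do tend to zero, classical theory applies to explicit formulas as well. We do not claim to identify the cause of the particular failed runs in [10].
- Theorem 4.1 assumes (3), which an error estimator does not certify by itself. Its constants depend on $\overline L$.
- A statement about almost all $x$ need not cover the iterates of a given optimization method.

We close with the relation to earlier work. Reverse automatic differentiation on a fixed mesh uses the transposed formula and the forward stage values [6], [12]. It is applied to recorded adaptive meshes in [15] and [16]. This discrete adjoint differs from Algorithm 2.1, which uses the stored solution as a function of time. The barrier does not concern it, and it is exact on (9). The errors studied in [1] and [3] have another origin, namely differentiation of the stepsize control. The mechanism of Theorem 4.2(b) is that of the example in [13].

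Several ingredients of our proofs come from known ideas. Lemma 2.1 is a variant of the conservation of the pairing between adjoints and sensitivities, which underlies [12]. Its use in (14) parallels Galerkin orthogonality [2]. Transposition exchanges the simplifying assumptions $C$ and $D$ [14], so for distinct nodes and nonzero weights Theorem 3.2 is a counterpart of classical bounds on stage order. Orthogonality to an invariant subspace also appears in the theory of weak stage order [9]. The system (9) is related to the test equation of Prothero and Robinson [11]. The extra state $\eta$ is what makes its error invisible to every forward formula of order at least $k$. Finally, for a scalar function and a single seminorm, Lemma 4.1 follows from the theorem of Ghisi and Gobbino on the regularity of roots [5, Theorem 2.2]. We have not found the characterization of reliable formulas, the counterexample for all explicit formulas, or the estimate (13) in the literature.
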